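# Turning points of the optimal outflow of regime-switching dam-reservoir systems with a step penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shape of the steady optimal outflow is analyzed for a reservoir with regime-switching inflow and a fixed penalty for leaving a prescribed band of water volumes. The problem is non-convex, and we ask how many times the outflow can change direction as a function of the volume. If the inflow is a birth-death chain, the number of turns in the driest and wettest regimes is at most linear in the number of regimes, for any strictly convex $C^1$ discharge cost. If, in addition, the cost has the run-of-river form used by Yoshioka and Yoshioka and the penalty weight exceeds an explicit threshold, the outflow in the driest regime is unimodal below the band, and at most one critical volume there separates draining from refilling. These conclusions do not depend on the switching rates or the discount rate. Conversely, if one transition may skip a regime, suitable parameters produce arbitrarily many turns. This happens even for stochastically monotone chains with three regimes. The positive results follow from a planar argument for the marginal value of water.

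# 1. Introduction

Reservoirs are operated by rules that prescribe the release from the current storage and inflow. Knowing the shape of the optimal rule tells an operator which simple rules are worth considering, and provides a check on numerical solutions. For convex costs, the optimal release increases with the storage [1, 2]. Reliability criteria, however, count the time spent in an unacceptable state [3] and are not convex. Non-convex problems can have critical states, called Skiba points, on the two sides of which optimal trajectories move in opposite directions. They are well understood in deterministic growth models [4, 5] and also appear in regime-switching models of saving [6].

Yoshioka and Yoshioka [7] proposed a reservoir model of this kind, with a Markov chain inflow and a step penalty outside a band of volumes. Its optimality equation is a weakly coupled Hamilton-Jacobi system with a discontinuous source. They gave an exact solution in which the coupling terms cancel, and computed the policy for Obara Dam in Japan. Two observations appear separately in that application. The estimated switching matrix is nearly diagonal, and the lowest regime has stationary probability about 0.85. The computed outflow is not monotone in the volume, and the authors remark on a unimodal profile below the band. This suggests a question that does not seem to have been asked: *how many times can the optimal outflow turn, and does the pattern of the switching matrix decide it?*

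The closest mathematical results concern tridiagonal systems. Birth-death chains have totally positive transition matrices [8]. Schwarz [9] characterized the totally positive linear differential systems as the cooperative tridiagonal ones, and Smillie [10] applied sign counting to their nonlinear counterparts; see [11] for a survey. On an interval where the volume moves in the same direction in all $I+1$ regimes, this theory bounds the number of turns in the two extreme regimes by $I$. In the reservoir problem, however, different regimes may move the volume in opposite directions. The directions are unknown in advance, the velocities can vanish or jump, and trajectories may cross the discontinuity of the penalty repeatedly. We therefore use a planar argument, in the spirit of lap-number arguments for scalar parabolic equations [12]. Related shape results for linear, translation-invariant planar problems are due to Kwaśnicki [13].

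Our contributions concern the steady problem and are as follows.

- For birth-death inflows and any strictly convex $C^1$ discharge cost, the outflow in each extreme regime has at most $I+3$ turns on either side of the band, and at most $2I+3$ inside it (Proposition 1).
- Suppose also that the cost is of run-of-river type and that the penalty weight exceeds an explicit number $y_*$. Then, below the band, the outflow in the driest regime is unimodal and has at most one Skiba point, however many regimes there are (Proposition 2). This is the main result.
- Under the same assumptions, regime $i\ge1$ can have $i$ turns, one of them a valley (Proposition 3). Thus the bound $I+3$ is optimal up to an additive constant.
- Any transition that skips a regime permits arbitrarily many turns in the driest regime. Stochastic monotonicity of the chain does not prevent this (Proposition 4).

Section 2 sets up the model. Section 3 proves the two positive results. Section 4 constructs the counterexamples from exact solutions and examines the parameters of Obara Dam. Section 5 concludes.

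# 2. Mathematical model

## 2.1 Water balance dynamics

We consider the time-independent model of [7] without the residual rainfall and evaporation term, as in the computations of that paper. Let $\alpha_t$ be a Markov chain on $J=\{0,\dots,I\}$, $I\ge1$, with switching rates $\lambda_{ij}\ge0$ and generator $\Lambda$. We call it a *birth-death chain* if, for $i\neq j$, we have $\lambda_{ij}>0$ exactly when $|i-j|=1$. The volume obeys

$$dV_t=(Q_{\alpha_t}-q_t)\,dt,\qquad V_t\in[0,\bar V],\qquad q_t\in[\underline q,\bar q],\tag{1}$$

where $q_t$ is the outflow and $0\le\underline q<Q_0<\dots<Q_I<\bar q$.

## 2.2 Objective function and the optimality equation

Given $\delta>0$, $y>0$ and $0<a<b<\bar V$, the operator minimizes

$$\mathbb E\int_0^\infty e^{-\delta t}\big(f(q_t,\alpha_t)+g(V_t)\big)\,dt,\qquad g(v)=y\,\chi_{\{v\notin[a,b]\}}.\tag{2}$$

Throughout, each $f(\cdot,i)$ is non-negative, strictly convex and $C^1$. The main example is the *run-of-river cost* of [7],

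$$f(q,i)=\frac{|q-Q_i|^{m+1}}{m+1}+\frac{w}{n+1}(\tilde q-q)_+^{n+1},\qquad m,n,w,\tilde q>0,\tag{3}$$

where $\tilde q$ is an environmental threshold discharge. Set

$$(\mathcal L\xi)_i=\delta\xi_i+\sum_{j\ne i}\lambda_{ij}(\xi_i-\xi_j),\qquad H_i(z)=\max_{\underline q\le q\le\bar q}\{(Q_i-q)z-f(q,i)\}.$$

The optimality equation is

$$(\mathcal L\Phi)_i+H_i(-\Phi_i')=g,\qquad i\in J.\tag{4}$$

Each $H_i$ is convex, coercive, Lipschitz continuous and $C^1$. Its derivative $u_i=H_i'$ is the optimal filling rate $Q_i-q$. It is non-decreasing and has the sign of $z-\sigma_i$, where $\sigma_i=-\partial_qf(Q_i,i)$. Hence

$$H_i=-f(Q_i,i)+H_i^++H_i^-,\qquad H_i^+(z)=\int_{-\infty}^z(u_i)_+,\qquad H_i^-(z)=\int_z^\infty(-u_i)_+ .$$

The function $H_i^+$ is non-decreasing and is positive exactly on $(\sigma_i,\infty)$. The function $H_i^-$ is non-increasing and is positive exactly on $(-\infty,\sigma_i)$.

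As in [7], we take (4) as the starting point and define the optimal outflow from its solution. Wherever $\Phi_i$ is differentiable, set

$$z_i(v)=-\Phi_i'(v),\qquad q_i^*(v)=Q_i-u_i(z_i(v)).\tag{5}$$

Thus $z_i$ is the marginal value of water, and $q_i^*$ is a non-increasing function of it.

For the cost (3), we have $\sigma_i=w(\tilde q-Q_i)_+^n$ and

$$u_0\le u_1\le\dots\le u_I\ \text{ on }\mathbb R,\qquad \sigma_0\ge\sigma_1\ge\dots\ge\sigma_I\ge0.\tag{6}$$

Indeed, $u_i(z)$ is obtained by solving $|u|^m\operatorname{sgn}u+w(u+\tilde q-Q_i)_+^n=z$ and projecting the root onto $[Q_i-\bar q,Q_i-\underline q]$. The root and both endpoints are non-decreasing in $i$.

Property (6) is all that our main result needs from (3). When it holds, define

$$y_*=\min_{z\ge0}\max\{H_I^+(z),H_0^-(z)\}.\tag{7}$$

***Remark 1***

The number $y_*$ does not depend on $\Lambda,\delta,a,b,\bar V$, and it vanishes if $\sigma_0=0$. For (3) with $m=n=1$ and $0\le z\le\sigma_0$, we have $u_I(z)\le z$ and $u_0(z)\ge(z-\sigma_0)/(1+w)$. Taking $z=\sigma_0/(1+\sqrt{1+w})$ in (7) gives

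$$y_*\le\frac{\sigma_0^2}{2(1+\sqrt{1+w})^2}.\tag{8}$$

# 3. Mathematical analysis

## 3.1 Constrained viscosity solutions

The function $g$ is lower semicontinuous. Let $g^*$ be its upper semicontinuous envelope.

***Definition 1***

*Let $\Phi:[0,\bar V]\to\mathbb R^J$ be continuous. It is a sub-solution if $(\mathcal L\Phi)_i(v)+H_i(-\varphi'(v))\le g^*(v)$ whenever $\varphi\in C^1$ and $\Phi_i-\varphi$ has a local maximum at $v\in(0,\bar V)$. It is a super-solution if $(\mathcal L\Phi)_i(v)+H_i(-\varphi'(v))\ge g(v)$ whenever $\Phi_i-\varphi$ has a local minimum, relative to $[0,\bar V]$, at $v\in[0,\bar V]$. It is a solution if it is both.*

We use two standard facts [14]. Sub-solutions are Lipschitz continuous, by coercivity. The viscosity inequalities hold at every interior point of differentiability.

Uniqueness is discussed in [7]. We include a short proof for continuous solutions, based on the familiar device of shifting inward and toward the lower cost [15, 16].

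***Lemma 1***

*If $\Phi$ is a sub-solution and $\Psi$ is a super-solution, then $\Phi\le\Psi$.*

**(Proof of Lemma 1)**

Let $(v_0,i)$ maximize $\Phi_i(v)-\Psi_i(v)$. Put $e=1$ if $v_0\le(a+b)/2$, and $e=-1$ otherwise. For $v\in[0,\bar V]$ near $v_0$ and small $t>0$, we have $v+te\in(0,\bar V)$ and $g(v+te)\le g(v)$. By Jensen's inequality, the $C^1$ function $\varphi_\varepsilon(v)=\varepsilon^{-1}\int_0^\varepsilon\Phi_i(v+te)\,dt$ satisfies

$$(\mathcal L\Phi)_i+H_i(-\varphi_\varepsilon')\le g+C\varepsilon$$

near $v_0$. The function $\Psi_i-\varphi_\varepsilon+(v-v_0)^2$ has local minimizers $v_\varepsilon\to v_0$. Subtract the super-solution inequality at $v_\varepsilon$ and let $\varepsilon\to0$. This gives $(\mathcal L(\Phi-\Psi))_i(v_0)\le0$. By the choice of $(v_0,i)$, the left-hand side is at least $\delta(\Phi_i-\Psi_i)(v_0)$. □

If $\Phi$ is the solution for $\Lambda$, then $\Phi\pm\delta^{-1}\|(\Lambda-\Lambda')\Phi\|_\infty$ are super- and sub-solutions for another generator $\Lambda'$. The solution therefore depends continuously on the switching rates, in the uniform norm.

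***Definition 2***

*A function has at least $r$ turns on an interval if it is defined at points $v_0<\dots<v_{r+1}$ of the interval at which its successive increments are non-zero and alternate in sign. The points $v_1,\dots,v_r$ are then called its peaks and valleys. A function with no valley is called unimodal.*

By (5), $q_i^*$ has no more turns than $z_i$, and a valley of $q_i^*$ is a peak of $z_i$.

***Remark 2***

Suppose that Lipschitz functions $\Psi^\nu$ converge uniformly to $\Psi$, and that $\Psi'(v)$ exists. Given $\varepsilon>0$, for large $\nu$ each of the inequalities $(\Psi^\nu)'>\Psi'(v)-\varepsilon$ and $(\Psi^\nu)'<\Psi'(v)+\varepsilon$ holds on a set of positive measure within distance $\varepsilon$ of $v$. This follows by taking a difference quotient over a short fixed interval. Hence any finite pattern of peaks, valleys or strict level crossings of $\Psi'$ is inherited by $(\Psi^\nu)'$.

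## 3.2 Discretization

We use the Engquist-Osher scheme [17] as a tool of proof. Let $h=\bar V/K$ and $g_k=g(kh)$. For unknowns $U_k=(U_{k,i})_{i\in J}$, $0\le k\le K$, set

$$p_{k,i}=\frac{U_{k-1,i}-U_{k,i}}h\quad(1\le k\le K),\qquad p_{0,i}=p_{K+1,i}=\sigma_i .$$

The scheme is

$$(\mathcal LU_k)_i-f(Q_i,i)+H_i^+(p_{k+1,i})+H_i^-(p_{k,i})=g_k,\qquad0\le k\le K.\tag{9}$$

***Lemma 2***

*The scheme (9) has a unique solution, and the $p_{k,i}$ are bounded independently of $h$. As $h\to0$, the piecewise linear interpolants of $U$ converge uniformly to the unique solution $\Phi$ of (4). Moreover, $0\le\delta\Phi_i\le y+\max_jf(Q_j,j)$.*

**(Proof of Lemma 2)**

Write (9) as $S(U)=0$. The map $S$ is Lipschitz continuous, each component is non-increasing in all unknowns other than its own, and $S(U+c)=S(U)+\delta c$ for constants $c$. For small $\tau>0$, the map $U\mapsto U-\tau S(U)$ is therefore order preserving and a contraction in the maximum norm. This gives existence and uniqueness.

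At a maximum of $U$, the inequalities $H_i^\pm\ge0$ give $\delta U_{k,i}\le y+f(Q_i,i)$. At a minimum, $H_i^+(p_{k+1,i})\le H_i^+(0)$ and $H_i^-(p_{k,i})\le H_i^-(0)$, so $\delta U_{k,i}\ge-H_i(0)\ge0$. Now (9) bounds both $H_i^+(p_{k,i})$ and $H_i^-(p_{k,i})$, and hence $p_{k,i}$.

The interpolants are thus precompact, and every limit is a solution by the usual argument [18]. Near a strict local extremum of $\Phi_i-\varphi$, choose a discrete extremum of $U_{\cdot,i}-\varphi$. Replace the differences of $U$ by those of $\varphi$, using the monotonicity of $H_i^\pm$, and let $h\to0$. At $k=0$ or $k=K$, one of the two terms $H_i^\pm$ is zero and is replaced by a non-negative number, which preserves the super-solution inequality. Lemma 1 identifies the limit. □

Let $A$ be the first index with $Ah\ge a$, and $B$ the first with $Bh>b$. We take $h$ so small that $1<A<B-1$ and $B<K$. Subtracting consecutive equations of (9) gives, for $1\le k\le K$,

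$$h(\mathcal Lp_k)_i+\big[H_i^+(p_{k,i})-H_i^+(p_{k+1,i})\big]+\big[H_i^-(p_{k-1,i})-H_i^-(p_{k,i})\big]=y\chi_{\{k=A\}}-y\chi_{\{k=B\}}.\tag{10}$$

By Lemma 2, the first term has absolute value at most $C_0h$, with $C_0$ independent of $h$.

## 3.3 Rising and falling paths

For the rest of Section 3, the inflow is a birth-death chain. We first move the effect of discounting into regime $I$ by a Doob transform. Define $\rho$ by $\rho_0=1$ and $(\mathcal L\rho)_i=0$ for $i<I$, that is,

$$\lambda_{i,i+1}(\rho_{i+1}-\rho_i)=\delta\rho_i+\lambda_{i,i-1}(\rho_i-\rho_{i-1}),$$

where the last term is absent for $i=0$. Then $1=\rho_0<\dots<\rho_I$ and $\gamma:=(\mathcal L\rho)_I>0$. Put

$$\zeta_{k,i}=p_{k,i}/\rho_i,\qquad s_i=\sigma_i/\rho_i .$$

We regard $x=(k,i)$ as a vertex of the planar grid, in column $k$ and row $i$. For $1\le k\le K$ and a grid neighbor $x'$ of $x$, define

$$F(x,x')=\begin{cases}h\lambda_{ij}\rho_j(\zeta_{k,i}-\zeta_{k,j}),&x'=(k,j),\ |j-i|=1,\\ H_i^+(p_{k,i})-H_i^+(p_{k+1,i}),&x'=(k+1,i),\\ H_i^-(p_{k-1,i})-H_i^-(p_{k,i}),&x'=(k-1,i).\end{cases}$$

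Then (10) becomes

$$\sum_{x'}F(x,x')+h\gamma\zeta_x\chi_{\{i=I\}}=y\chi_{\{k=A\}}-y\chi_{\{k=B\}}.\tag{11}$$

Note that $F(x,x')<0$ implies $\zeta_{x'}>\zeta_x$, and that $F(x,x')>0$ implies $\zeta_{x'}<\zeta_x$.

Call a step $x\to x'$ *rising* if $F(x,x')<0$, and *falling* if $F(x,x')>0$. A step $(k,i)\to(k,i+1)$ between equal values of $\zeta$ also counts as both rising and falling. A rising or falling path consists of steps of that type. Along such a path $\zeta$ is monotone, and the row increases whenever $\zeta$ does not change. Hence no vertex is visited twice.

***Lemma 3***

*Let $C_0h<y$, and let $x=(k,i)$ with $1\le k\le K$.*

*(a) Suppose $k\ne A,B$. If $i<I$, both a rising and a falling step start at $x$. If $i=I$, a rising step starts at $x$ when $\zeta_x>0$, and a falling step when $\zeta_x<0$.*

*(b) If $k=A$, a horizontal falling step starts at $x$.*

*(c) A horizontal step $x\to x'$ satisfies the following inequality.*

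| | to the right | to the left |
|---|---|---|
| rising | $\zeta_{x'}>s_i$ | $\zeta_x<s_i$ |
| falling | $\zeta_x>s_i$ | $\zeta_{x'}<s_i$ |

*In particular, no falling step enters column $0$, and no rising step enters column $K+1$.*

**(Proof of Lemma 3)**

In (a) with $i<I$, the numbers $F(x,x')$ sum to zero. Either both signs occur, or all of them vanish and the step to $(k,i+1)$ is available. For $i=I$, their sum is $-h\gamma\zeta_x$. In (b), the two horizontal terms sum to at least $y-C_0h>0$, by (10). In (c), $F(x,x')$ is a non-zero difference of two values of $H_i^+$ or of $H_i^-$. The larger value is positive, which gives the stated inequality. □

We will use planarity as follows. A *block* consists of all vertices in columns $k_1,\dots,k_2$, drawn inside the rectangle $[k_1-\frac12,k_2+\frac12]\times[-\frac12,I+\frac12]$. Consider a path that starts in row $0$ or enters the block from a side, and that ends in row $I$ or leaves through a side. Adding half-edges at its ends turns it into an arc joining boundary points of the rectangle. By the Jordan curve theorem:

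**(P)** *If two such paths have no common vertex in the block, their endpoints do not interlace on the boundary of the rectangle.*

## 3.4 Number of turns

***Proposition 1***

*Let the inflow be a birth-death chain, and let $i\in\{0,I\}$. Then $z_i$ and $q_i^*$ have at most $I+3$ turns on each of $(0,a)$ and $(b,\bar V)$, and at most $2I+3$ turns on $(a,b)$. Moreover, $\Phi_i$ is $C^1$ outside a finite set.*

**(Proof of Proposition 1)**

Sections 3.2 and 3.3 did not use the ordering of the $Q_i$. Reversing the labels therefore reduces the claim to $i=0$. Suppose that $z_0$ has at least $r$ turns on one of the three intervals. By Lemma 2 and Remark 2, so does $k\mapsto\zeta_{k,0}$ for small $h$, in the corresponding block of columns $1,\dots,A-1$, or $A+1,\dots,B-1$, or $B+1,\dots,K$.

Start a rising path at each peak and a falling path at each valley. Continue each path until it leaves the block or has no further step. By Lemma 3(a), a path can stop inside the block only in row $I$, with $\zeta\le0$ if it is rising and $\zeta\ge0$ if it is falling.

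For two consecutive paths, every value on the rising one exceeds every value on the falling one. They are therefore disjoint, and they cannot both stop inside the block. By (P), the $r$ endpoints occur in strict order along the left side, the top and the right side of the rectangle. So at most one lies on the top, and at most $I+1$ lie on each side. This gives $r\le2I+3$. Only one type of path can enter column $0$, so at most one endpoint lies on that side, and the same holds for column $K+1$. Thus $r\le I+3$ on the outer intervals.

In particular, $z_0-\sigma_0$ changes sign finitely often. Take an open interval not containing $a$ or $b$ on which $z_0\ge\sigma_0$, or on which $z_0\le\sigma_0$. The corresponding branch of $H_0$ has a continuous inverse. By (4), $z_0$ agrees there almost everywhere with a continuous function, so $\Phi_0$ is $C^1$ there. □

## 3.5 Unimodality in the driest regime

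Proposition 1 allows each regime to contribute a turn through the edge of the band. We now show that the ordering (6) rules this out.

***Proposition 2***

*Let the inflow be a birth-death chain. Assume (6), which holds for the cost (3), and assume $y>y_*$.*

*(a) The outflow $q_0^*$ is unimodal on $(0,a)$.*

*(b) If $\sigma_0>0$, there is $v^*\in[0,a]$ such that $q_0^*>Q_0$ on $(0,v^*)$ and $q_0^*<Q_0$ on $(v^*,a)$. The outflow is continuous on both intervals and non-increasing on the second.*

*(c) If $\sigma_0=0$, then $q_0^*$ is continuous, non-increasing and at most $Q_0$ on $(0,a)$.*

For the cost (3), $\sigma_0>0$ means that the lowest inflow is below the environmental threshold. While that regime lasts, a volume below $v^*$ decreases toward zero, and a volume in $(v^*,a)$ returns to the band. No intermediate level attracts the volume.

The proof needs two lemmas, both under the assumptions of Proposition 2. By (6), $\sigma_0=s_0\ge s_1\ge\dots\ge s_I\ge0$.

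***Lemma 4***

*We have $\zeta_{k,i}\ge0$ for $k<B$. If $C_0h<y-y_*$, no rising step enters column $B$ from the left.*

**(Proof of Lemma 4)**

Suppose that the minimum of $p_{k,i}$ over $1\le k<B$ and $i\in J$ is negative. At a minimizer, the first term of (10) is negative. The first bracket is non-positive because $H_i^+(p_{k,i})=0$. The second is non-positive because $p_{k-1,i}\ge p_{k,i}$. The right-hand side is non-negative, a contradiction.

Let $z_*\geq 0$ attain the minimum in (7). By (6), $H_i^\pm(z_*)\le y_*$ for all $i$. Suppose that the maximum of $p_{k,i}$ over $B\le k\le K$ and $i\in J$ exceeds $z_*$. At a maximizer, the first term of (10) is positive and the first bracket is non-negative. The second bracket is non-negative if $k>B$, and is at least $-H_i^-(z_*)>-y$ if $k=B$. Both cases contradict (10). In particular, $p_{B+1,i}\le z_*$ for all $i$.

A rising step from the left into $(B,i)$ would give $H_i^-(p_{B,i})=0$, by Lemma 3(c). Then (10) would imply $-y\ge-C_0h-H_i^+(z_*)\ge-C_0h-y_*$, which is false. □

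***Lemma 5***

*For each $\eta>0$, the following holds for all sufficiently small $h$. If $1\le k<k'<A$ and $\zeta_{k,0}\ge\zeta_{k',0}+\eta$, then*

$$\zeta_{k,0}<\sigma_0\qquad\text{and}\qquad\zeta_{k,0}\le\zeta_{k'',0}\quad\text{for all }1\le k''<k.$$

**(Proof of Lemma 5)**

Take $h$ with

$$C_0h<y-y_*,\qquad 2C_0h<\min_iH_i^+(\sigma_i+\eta).\tag{12}$$

Lemma 4 gives $\zeta_{k,0}>0$. By Lemma 3(a), there is a rising path $R$ from $(k,0)$ that ends on first entering column $0$ or column $A$. In Steps 1–3 we suppose that it ends at $(A,j)$, and derive a contradiction.

*Step 1: a falling path crosses column $A$ below row $j$.* Build a falling path $P$ from $(k',0)$, always choosing a horizontal step in column $A$. Stop it when it first meets row $I$ or column $B$. By Lemma 3, it can be continued until this happens. Since it cannot reverse a step, each of its visits to column $A$ is a straight crossing.

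All values on $P$ are at most $\zeta_{k,0}-\eta$, so $P$ and $R$ are disjoint. Applying (P) to columns $1,\dots,A-1$ gives:

(∗) From $(k',0)$, and after any leftward crossing of column $A$ in a row below $j$, the path $P$ crosses column $A$ rightward in a row below $j$ before it can meet row $I$.

Consider the *last* rightward crossing of $P$ in a row below $j$, and call its row $i$.

*Step 2: the order of rows $i$ and $j$ survives the crossing.* By Lemma 3(c), $H_i^-(p_{A-1,i})=0$ and $H_j^-(p_{A,j})=0$. So (10) gives

$$H_i^+(p_{A,i})-H_i^+(p_{A+1,i})\ge y-C_0h,\qquad H_j^+(p_{A,j})-H_j^+(p_{A+1,j})\le y+C_0h.\tag{13}$$

Put $t=\max\{\zeta_{A+1,i},s_i\}\ge0$ and $t'=\zeta_{A,i}$, and write $\psi_l(r)=\rho_lu_l(\rho_lr)$. The first inequality of (13) says that $t'>t$ and $\int_t^{t'}\psi_i\ge y-C_0h$. We also know that $\zeta_{A,j}\ge t'+\eta$. Since $j>i$, property (6) and $\rho_j>\rho_i$ give $\psi_j\ge\psi_i\ge0$ on $[t,\infty)$.

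If $\zeta_{A+1,j}\le t$, the second inequality of (13) yields

$$y+C_0h\ge\int_t^{t'+\eta}\psi_j\ge y-C_0h+\int_{t'}^{t'+\eta}\psi_i\ge y-C_0h+H_i^+(\sigma_i+\eta).$$

The last step uses $\rho_it'\ge\sigma_i$, $\rho_i\ge1$ and the monotonicity of $u_i$. This contradicts (12). Hence $\zeta_{A+1,j}>t$.

*Step 3: the falling path is trapped.* Start a rising path $R'$ at $(A+1,j)$. Its values exceed $t\ge0$, so it can be continued until it leaves columns $A+1,\dots,B-1$. By Lemma 4, it leaves by a leftward step from some vertex $(A+1,l)$. Lemma 3(c) gives

$$s_l>\zeta_{A+1,l}>t\ge s_i,$$

and therefore $l<i<j$.

From $(A+1,i)$ onward, the values on $P$ are at most $t$, so this part of $P$ is disjoint from $R'$. By (P), it must leave the block through the left side, in a row between $l$ and $j$, before it can meet row $I$ or column $B$. It thus crosses column $A$ leftward below row $j$. By (∗), it then crosses rightward below row $j$ once more. This contradicts the choice made in Step 1.

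*Step 4: conclusion.* The path $R$ therefore enters column $0$ from some vertex $(1,l)$. Lemma 3(c) gives $\zeta_{k,0}\le\zeta_{1,l}<s_l\le\sigma_0$.

Suppose that $\zeta_{k'',0}<\zeta_{k,0}$ for some $1\le k''<k$. A falling path from $(k'',0)$ is disjoint from $R$. It cannot enter column $0$, so it can be continued until it meets row $I$ or column $A$. Its endpoints then interlace with those of $R$, contrary to (P). □

**(Proof of Proposition 2)**

Let $D$ be the set of points of $(0,a)$ at which $\Phi_0$ is differentiable. By Lemmas 2 and 4, $z_0\ge0$ on $D$. We claim that, for $v,v'\in D$,

$$v<v',\ \ z_0(v)>z_0(v')\quad\Longrightarrow\quad z_0(v)\le\sigma_0\ \text{ and }\ z_0(v)\le z_0(v'')\ \text{ for all }v''\in D\cap(0,v).\tag{14}$$

Indeed, by Remark 2, a failure of (14) would contradict Lemma 5 with $\eta=(z_0(v)-z_0(v'))/2$ for small $h$.

By (14), $z_0$ has no peak, which proves (a). It also follows that $\max\{z_0,\sigma_0\}$ is non-decreasing on $D$. If $\sigma_0=0$, this proves (c), with continuity obtained as at the end of the proof of Proposition 1.

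Let $\sigma_0>0$. Let $v^*$ be the infimum of $\{v\in D:z_0(v)>\sigma_0\}$, with $v^*=a$ if this set is empty. On $D\cap(v^*,a)$, the function $z_0$ exceeds $\sigma_0$ and is non-decreasing. On $D\cap(0,v^*)$, it is at most $\sigma_0$. As before, $\Phi_0$ is $C^1$ on both intervals.

It remains to exclude $z_0(v)=\sigma_0$ for $v\in(0,v^*)$. Since $z_0$ has no peak, it would equal $\sigma_0$ on all of $(0,v)$ or on all of $(v,v^*)$. So $\Phi_0$ would be affine on an interval. If $\Phi_0,\dots,\Phi_i$ are affine there and $i<I$, the $i$th equation of (4) shows that $\Phi_{i+1}$ is affine too. Thus the vector $z=(z_i)$ is constant there, and differentiating (4) gives $\mathcal Lz=0$. Since $\delta>0$, this forces $z=0$, contrary to $z_0=\sigma_0>0$. □

***Remark 3***

By continuity in the rates and Remark 2, the bounds on turns in Proposition 1 and the unimodality in Proposition 2 extend to all tridiagonal generators, including those with zero rates.

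The condition $y>y_*$ was used only at the upper edge of the band. If the penalty above the band has its own weight, larger than $y_*$, Proposition 2 holds for every positive weight below the band.

***Remark 4***

Both intervals in Proposition 2(b) can be non-empty. By (4) and the continuity of $\mathcal L\Phi$, the quantity $H_0^+(z_0)+H_0^-(z_0)$ has a limit of at least $y$ as $v\uparrow a$. Since $z_0\ge0$, it follows that $v^*<a$ when $y>H_0^-(0)$. Integrating $z_0>\sigma_0$ and using Lemma 2 gives

$$a-v^*\le\frac{y+\max_jf(Q_j,j)}{\delta\sigma_0},$$

so $v^*>0$ when $a$ is large.

# 4. Exact solutions and application

## 4.1 Exact solutions with active coupling

Take the cost (3) with $m=n=1$. Let $y=1/2$, $\underline q=0$, and $Q_i=\tilde q+d_i$ with $0\le d_0<\dots<d_I$. Then all $\sigma_i$ vanish, so $y>y_*=0$.

Put $\theta=w/(1+w)$ and $M=2\sqrt{1+w}$, and take $\tilde q\ge M$ and $\bar q\ge Q_I+M$. For $|z|\le M$,

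$$H_i(z)=\frac{z^2}2-\frac\theta2(z-d_i)_+^2,\qquad u_i(z)=z-\theta(z-d_i)_+ .$$

***Lemma 6***

*Suppose that $Z:[0,a]\to(0,M)^J$ solves*

$$u_i(Z_i)Z_i'=(\Lambda Z)_i-\delta Z_i,\qquad H_i(Z_i(0))=\tfrac12.\tag{15}$$

*Then the solution of (4) is*

$$\Phi_i(v)=\begin{cases}\int_0^{a-v}Z_i(x)\,dx,&0\le v<a,\\ 0,&a\le v\le b,\\ \frac1{2\delta}\big[1-(1-\delta(v-b))_+^2\big],&b<v\le\bar V.\end{cases}$$

*In particular, $z_i(v)=Z_i(a-v)$ on $(0,a)$.*

**(Proof of Lemma 6)**

On $(0,a)$, equation (4) is the integrated form of (15). On the other two open intervals it follows by substitution. At $a$ and $b$ the kinks are convex, so no test function touches from above. The super-solution inequality holds there because $\mathcal L\Phi=g=0$ and $H_i\ge0$.

A test function touching from below at $0$ satisfies $-\varphi'(0)\ge z_i(0+)>0$. One touching from below at $\bar V$ satisfies $-\varphi'(\bar V)\le z_i(\bar V-)\le0$. In both cases, replacing $z_i$ by $-\varphi'$ does not decrease $H_i$. □

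For small $w$, this family has a linear limit. Fix $a>0$, $\beta>0$, a generator $\Lambda$ and a vector $\xi$ with

$$\tfrac12>\xi_0>\dots>\xi_I>0.\tag{16}$$

Set $d_i=1-\sqrt{2\xi_i}$ and $\delta=\beta\theta$, and write $Z_i=1+\theta Y_i^\theta$. Then $Y^\theta(0)=\xi+O(\theta)$ and

$$u_i(1+\theta Y^\theta_i)\,(Y_i^\theta)'=(\Lambda Y^\theta)_i-\beta(1+\theta Y_i^\theta).$$

The coefficient on the left tends to $1$ as $\theta\to0$, uniformly for bounded $Y^\theta$. By continuous dependence, Lemma 6 applies for small $\theta$, and

$$Y_i^\theta(x)\to Y_i(x):=(e^{x\Lambda}\xi)_i-\beta x\qquad\text{uniformly on }[0,a].\tag{17}$$

Since $u_i$ is strictly increasing on $(0,M)$, any finite pattern of turns of $Y_i$ appears in $q_i^*$ for small $\theta$, with peaks and valleys exchanged. By continuity in the rates and Remark 2, the pattern persists when zero rates are afterward replaced by small positive ones.

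## 4.2 Oscillating outflows

We first show that Proposition 2(a) is special to the driest regime.

***Proposition 3***

*Let $1\le i\le I$. There are a birth-death chain and parameters, with the cost (3) and $y>y_*$, for which $q_i^*$ has at least $i$ turns on $(0,a)$, including a valley.*

**(Proof of Proposition 3)**

Take $a=1$, let $\lambda_{j,j-1}=1$ for $j\ge1$, and set all other rates to zero. Then

$$e^xY_i'(x)=\sum_{k=0}^{i-1}c_k\frac{x^k}{k!}-\beta e^x,\qquad c_k=\xi_{i-k-1}-\xi_{i-k}.$$

For small $\varepsilon>0$, prescribe the $c_k$ by the polynomial identity

$$\sum_{k=0}^{i-1}c_k\frac{x^k}{k!}=\beta\sum_{k=0}^{i}\frac{x^k}{k!}-\frac\beta{i!}\prod_{l=1}^i(x-l\varepsilon).$$

Then $c_k=\beta(1+O(\varepsilon))>0$. For small $\beta$, these are the differences of a vector satisfying (16). We obtain

$$e^xY_i'(x)=-\frac\beta{i!}\prod_{l=1}^i(x-l\varepsilon)-\beta\sum_{k>i}\frac{x^k}{k!}.$$

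At the points $x=(l+\frac12)\varepsilon$, $l=0,\dots,i$, the first term has order $\beta\varepsilon^i$ and alternates in sign, ending with a negative sign. The second term is $O(\beta\varepsilon^{i+1})$. Thus $Y_i$ has at least $i$ turns, including a peak. Apply (17), and then make the rates $\lambda_{j,j+1}$ small and positive. □

Next we show that no further transition can be admitted in Proposition 1 or 2.

***Proposition 4***

*Let $r\ge1$. Each of the following occurs for suitable parameters, with the cost (3), $m=n=1$ and $y>y_*$.*

*(a) Let $E$ be any set of transitions that contains all $(i,j)$ with $|i-j|=1$ and some $(i_1,i_2)$ with $|i_1-i_2|\ge2$. For some rates that are positive exactly on $E$, the outflow $q_0^*$ has at least $r$ turns on $(0,a)$.*

*(b) If $i_1,i_2\ge1$ in (a), then for some such rates $q_0^*-Q_0$ changes sign at least $r$ times on $(0,a)$.*

*(c) For $I=2$, any prescribed $w>0$, and some irreducible, stochastically monotone chain, $q_0^*$ has at least $r$ turns on $(0,a)$.*

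**(Proof of Proposition 4)**

(a) Form a cycle of length $L=|i_1-i_2|+1\ge3$ from the transition $i_1\to i_2$ and the nearest-neighbor steps leading back to $i_1$. Give these transitions rate $1$. Let each regime outside the cycle move one step toward it at rate $3$, and set all other rates to zero.

The eigenvalues of $\Lambda$ are the simple eigenvalues $\omega-1$ with $\omega^L=1$, and possibly $-3$. Let $\nu=e^{2\pi\sqrt{-1}/L}-1$. It is not real, and every eigenvalue other than $0,\nu,\bar\nu$ has real part smaller than $\operatorname{Re}\nu$. A right eigenvector for $\nu$ has no zero entry on the cycle. Outside the cycle, each entry is $3/(3+\nu)$ times the next entry toward the cycle, so it is also non-zero. Consequently,

$$(e^{x\Lambda}\xi)_0=\bar\xi+\operatorname{Re}\big(c(\xi)e^{\nu x}\big)+o\big(e^{x\operatorname{Re}\nu}\big)\qquad(x\to\infty),$$

where $\bar\xi$ is the mean of $\xi$ over the cycle and $c$ is a non-zero linear form.

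Choose $\xi$ in the open set (16) with $c(\xi)\ne0$. Then $(e^{x\Lambda}\xi)_0-\bar\xi$ changes sign infinitely often. Choose $a$ large, then $\beta$ small, and then $\theta$ small. By (17), $z_0-\bar z$ changes sign at least $r+1$ times on $(0,a)$, where $\bar z=1+\theta\bar\xi$. Hence $q_0^*$ has at least $r$ turns. Finally, give the unused transitions in $E$ small positive rates.

(b) Carry out this construction on the regimes $1,\dots,I$, omitting the final perturbation. It gives a solution $(\Phi_1,\dots,\Phi_I)$ for which $z_1-\bar z$ changes sign at least $r$ times. This solution is unchanged if we increase $\tilde q$ while keeping the $d_i$ and $\bar q-Q_I$ fixed.

We can therefore add a regime $0$ with $Q_0=\tilde q-\bar z/w>0$. Then $\sigma_0=\bar z<2$, and (8) gives $y_*<1/2=y$. Set $\lambda_{01}=\mu$, with no other transition into or out of regime $0$.

The function $\Phi_1$ is Lipschitz continuous, and $H_0$ is continuous and bounded below. So there is a constant $C$, independent of $\mu$, such that $(\Phi_1\pm C/\mu,\Phi_1,\dots,\Phi_I)$ are super- and sub-solutions of the enlarged system. By Lemma 1, $\Phi_0\to\Phi_1$ uniformly as $\mu\to\infty$. By Remark 2, $z_0-\sigma_0$ changes sign at least $r$ times for large $\mu$, and hence so does $q_0^*-Q_0$. This persists when the unused transitions in $E$ receive small positive rates.

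(c) In Section 4.1, take $d_0=0$ and $M\le d_1<d_2$. With $\kappa=1/(1+w)<1$, let

$$\lambda_{02}=\lambda_{12}=\kappa,\qquad\lambda_{21}=\lambda_{10}=1,\qquad\lambda_{01}=\lambda_{20}=0.$$

This chain is irreducible. It is stochastically monotone because $\lambda_{02}\le\lambda_{12}$ and $\lambda_{20}\le\lambda_{10}$. Consider (15) first with $\delta=0$:

$$Z_0Z_0'=Z_2-Z_0,\qquad Z_1Z_1'=Z_0-Z_1+\kappa(Z_2-Z_1),\qquad Z_2Z_2'=Z_1-Z_2,$$

with $Z(0)=(\sqrt{1+w},1,1)$. The largest component is non-increasing and the smallest is non-decreasing. So the solution exists for all $x\ge0$ and stays in $[1,\sqrt{1+w}]^3$. If $(\pi_i)$ is the stationary distribution of the chain, then

$$\frac d{dx}\sum_i\pi_i\int_0^{Z_i}s\,u_i(s)\,ds=-\frac12\sum_{i\ne j}\pi_i\lambda_{ij}(Z_i-Z_j)^2 .$$

The differences $Z_i-Z_j$ are therefore square integrable. Being Lipschitz continuous, they tend to zero. Hence all components converge to a common limit $\bar z\ge1$.

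Put $X=Z_2-Z_0$ and $W=Z_1-Z_2$. The pair $(X,W)$ never vanishes, since constant vectors are equilibria. As $x\to\infty$,

$$XW'-WX'=-\frac{X^2+(1+\kappa)XW+W^2}{\bar z}+o(X^2+W^2).$$

The quadratic form in the numerator is positive definite because $0<\kappa<1$. Thus $(X,W)$ winds around the origin infinitely often, and $Z_0'=X/Z_0$ changes sign infinitely often. Choose $a$ large and then $\delta>0$ small, and apply Lemma 6. □

## 4.3 Application

The first computation for Obara Dam in [7] uses the cost (3) with $m=n=1$, $w=0.4$, $\tilde q=15$, $Q_0=2.5$ and $y=50$, with discharges in m³/s. Thus $\sigma_0=5$, and Remark 1 gives

$$y_*<2.63,\qquad H_0^-(0)\le\frac{25}{2.8}<9 .$$

Both numbers are well below $y$. For every birth-death model of the inflow and every discount rate, the outflow in the lowest regime is therefore unimodal below the band, and its refilling interval $(v^*,a)$ is non-empty. The second computation in [7] adds a convex $C^1$ penalty on large discharges. Then (6) fails, but Proposition 1 still holds for birth-death inflows.

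The matrix estimated in [7] is concentrated near the diagonal but is not reported to be tridiagonal. These conclusions therefore concern its birth-death approximations, and are not claimed for the estimated matrix itself.

# 5. Conclusions

We showed that the pattern of regime transitions controls how often the steady optimal outflow can turn under a step penalty. For birth-death inflows, the number of turns in the extreme regimes is at most linear in the number of regimes. With the run-of-river cost and $y>y_*$, the rule in the driest regime is unimodal below the band, and at most one critical volume there separates draining from refilling. One transition that skips a regime removes every such bound. Discarding those transitions when fitting an inflow model can therefore change the qualitative form of the optimal rule.

Three questions remain open. We do not know whether Proposition 2 holds for $0<y\le y_*$, where we have only the bounds of Proposition 1. We have no upper bound on the number of turns in the intermediate regimes. Finally, seasonal bands and finite horizons add a time variable, so the planar argument does not apply to them directly.

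# References

[1] J. Gessford, S. Karlin, Optimal policy for hydroelectric operations, in: *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.

[2] T. Zhao, X. Cai, X. Lei, H. Wang, Improved dynamic programming for reservoir operation optimization with a concave objective function, *J. Water Resour. Plann. Manage.* 138 (2012) 590–596.

[3] T. Hashimoto, J. R. Stedinger, D. P. Loucks, Reliability, resiliency, and vulnerability criteria for water resource system performance evaluation, *Water Resour. Res.* 18 (1982) 14–20.

[4] A. K. Skiba, Optimal growth with a convex-concave production function, *Econometrica* 46 (1978) 527–539.

[5] W. D. Dechert, K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, *J. Econom. Theory* 31 (1983) 332–354.

[6] Y. Achdou, J. Han, J.-M. Lasry, P.-L. Lions, B. Moll, Income and wealth distribution in macroeconomics: a continuous-time approach, *Rev. Econ. Stud.* 89 (2022) 45–86.

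[7] H. Yoshioka, Y. Yoshioka, Regime-switching constrained viscosity solutions approach for controlling dam-reservoir systems, arXiv preprint, January 2020.

[8] S. Karlin, J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959) 1141–1164.

[9] B. Schwarz, Totally positive differential systems, *Pacific J. Math.* 32 (1970) 203–229.

[10] J. Smillie, Competitive and cooperative tridiagonal systems of differential equations, *SIAM J. Math. Anal.* 15 (1984) 530–534.

[11] M. Margaliot, E. D. Sontag, Revisiting totally positive differential systems: a tutorial and new results, arXiv:1802.09590.

[12] H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 29 (1982) 401–441.

[13] M. Kwaśnicki, Poisson kernels on the half-plane are bell-shaped, arXiv:2501.16068.

[14] M. Bardi, I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, 1997.

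[15] H. M. Soner, Optimal control with state-space constraint I, *SIAM J. Control Optim.* 24 (1986) 552–561.

[16] K. Deckelnick, C. M. Elliott, Uniqueness and error analysis for Hamilton-Jacobi equations with discontinuities, *Interfaces Free Bound.* 6 (2004) 329–349.

[17] B. Engquist, S. Osher, One-sided difference approximations for nonlinear conservation laws, *Math. Comp.* 36 (1981) 321–351.

[18] G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* 4 (1991) 271–283.
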